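\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calB}{\mathcal B}
\newcommand{\calS}{\mathcal S}
\newcommand{\ones}{\mathbf 1}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Prob}{\mathbb P}

\title{Byzantine Fault-Tolerant Non-Bayesian Learning in Polynomial Time\\ under the Minimal Network Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

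\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents in a directed network who use private signals to identify one of $m$ candidate states, while up to $f$ of them are Byzantine. Su and Vaidya showed that the non-faulty agents can learn the state if every reduced graph of the network has a unique source component and that component can identify the state. Later efficient rules also assume more about the network than learning requires. We close this gap.
\begin{itemize}
\item We give a deterministic rule that learns the true state almost surely whenever every nonempty set of agents unable to distinguish some pair of states has at least $2f+1$ incoming neighbors. If this condition fails, no rule learns. The agents know neither the topology nor who is informed, and they use no cryptography.
\item The rule sends one bit per link per iteration, and its computation and memory are polynomial in $n$ and $m$, for every $f$. After $m\log m\cdot\poly(n)$ iterations its error probability is at most $2nm\exp(-ht/8)$, where $t$ is the number of iterations and $h$ is a bottleneck squared Hellinger distance. Every rule has worst-case error probability at least $\frac14(1-h)^{2nt}$.
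\end{itemize}
\end{abstract}

\section{Introduction}

In the non-Bayesian learning framework of Jadbabaie et al.~\cite{JMST}, each agent receives a stream of signals about an unknown state. Its own signals may not determine that state, so it combines them with messages from its neighbors. Su and Vaidya~\cite{SV} introduced Byzantine agents into this framework. Their rules discard extreme messages and average the rest. Their main theorem gives almost sure learning if every \emph{reduced graph} has a unique source component, whose members can jointly identify the state. A reduced graph is obtained by deleting the faulty agents and up to $mf$ further incoming links of each agent. Their second rule replaces $mf$ by $f$. They leave open what is needed when consensus is not required, and their finite-time analysis covers only $f=0$.

Vyavahare, Su and Vaidya~\cite{VSV} allowed several source components, each able to identify the state, and asked whether the resulting condition is necessary. Mitra, Richards and Sundaram~\cite{MRS} replaced averaging by the propagation of rejections. Their rule is cheap and even tolerates $f$ faults in every neighborhood. It requires each set of uninformed agents to contain a \emph{single} agent with $2f+1$ incoming neighbors outside the set. All these conditions fail when a group of agents receives ample information in total, but each member receives little (Remark~\ref{rem:compare}).

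Such a group can learn by flooding. Dolev~\cite{Dolev} showed that $2f+1$ disjoint paths suffice for reliable transmission, but in an unknown network his protocol relays messages along all simple paths. Bonomi, Farina and Tixeuil~\cite{BFT} reduce its factorial cost in experiments and leave a polynomial bound open. Recently, Mallick and Chebolu~\cite{MC} found the optimal error exponent for two hypotheses in known undirected networks with signatures, with no restriction on message length or computation. Thus the rules above are either efficient or valid under a tight condition, but not both.

There are two obstacles to having both. First, an agent that forwards only polynomially many messages must choose among them, and faulty agents can crowd out the useful ones with forgeries. Second, the agent that needs a message may have no reliable way to ask for it. Links are one-way, and the tight condition does not even imply strong connectivity.

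\paragraph{Contributions:}
\begin{itemize}
\item We give a deterministic polynomial-time primitive that spreads an alarm from an unknown set of agents through an unknown directed network, at the cut threshold $2f+1$ (Theorem~\ref{thm:alarm}). This is the main new ingredient. Each agent stores sets of suspects and summarizes them by the solution of a convex program. Agents with nearly equal solutions can communicate reliably, or else one of them finds a new set of suspects. We show that this forces progress in every phase.
\item We obtain a polynomial-time learning rule with a finite-time guarantee (Theorem~\ref{thm:main}). It works on every network on which any rule works (Theorem~\ref{thm:converse}). In particular, the condition of~\cite{VSV} is not necessary, even for polynomial-time rules. A variant does not need to know $n$ (Proposition~\ref{prop:unknown}).
\end{itemize}

Several ideas come from earlier work. We use cumulative likelihoods as in~\cite{SV}, spread rejections as in~\cite{MRS}, and record relay paths as in~\cite{Dolev}. Turning contradictions into evidence of faults is known as dispute control~\cite{BH,LV}, and fractional blame is used in~\cite{HPZ}. Exchanging the constraints of local convex programs is a technique of fault-free distributed optimization~\cite{NB}. Our count of the boundary agents on a tight constraint is modeled on the half-integrality proof for multiway cuts~\cite{GVY}. The converse is the standard indistinguishability argument~\cite{Dolev,FLM}.

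\paragraph{Outline:}
Section~\ref{sec:model} states the model. Section~\ref{sec:alarm} constructs the primitive, and Section~\ref{sec:learn} builds the learning rule on it. Section~\ref{sec:minimal} removes the knowledge of $n$ and proves the converse. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:model}

\paragraph{Network Model:}
The agents $\calV=\{1,\dots,n\}$ communicate in synchronous iterations over a fixed directed graph $G(\calV,\calE)$ without self-loops. Let $\calI_i$ be the set of incoming neighbors of $i$. For $R\subseteq\calV$, let $G[R]$ be the induced subgraph and put
\[
\partial R\triangleq\Big(\bigcup_{i\in R}\calI_i\Big)\setminus R .
\]
An unknown set $\calF$ of at most $f<n$ agents is faulty, and $\calN=\calV\setminus\calF$. Faulty agents know the whole system and its history. They may collude and may send different messages on different links.

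A non-faulty agent knows $f$, its own index, and the index of the sender on each incoming link. Until Section~\ref{sec:minimal} it also knows $n$. It knows nothing else about $G$. There are no signatures, so anything relayed through a faulty agent can be forged.

\paragraph{Observation Model:}
Let $\Theta$ be a set of $m\ge2$ states and let $\theta^*\in\Theta$ be the true one. In iteration $t$, agent $i$ observes a signal $s^i_t$ in a finite set $\calS_i$, with distribution $\ell_i(\cdot|\theta^*)$. Signals are independent across agents and iterations, and every $\ell_i(\cdot|\theta)$ has full support. Each agent knows only its own likelihoods. We write $s^i_{1,t}=(s^i_1,\dots,s^i_t)$.

After iteration $t$, agent $i$ holds a belief $\mu^i_t$, which is a distribution on $\Theta$. A rule \emph{learns} if $\mu^i_t(\theta^*)\to1$ almost surely for all $i\in\calN$, for every $\theta^*$, every $\calF$, and every behavior of the faulty agents.

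\section{Byzantine Alarm Propagation}\label{sec:alarm}

In this section each agent has an input bit, and input $1$ means that it raises an alarm. We want all non-faulty agents to \emph{accept} if enough of them raise the alarm, and none to accept if none does. Time is counted in \emph{rounds}. In each round a non-faulty agent sends the same message on all its outgoing links. For $w\in\mathbb R^n$ and $A\subseteq\calV$, we write $w(A)=\sum_{x\in A}w_x$. A path is always simple, may consist of one agent, and is identified with its vertex set when we take its weight.

\subsection{Claims and Evidence}

A message consists of a set of \emph{items} together with other data. An item is the symbol $\alarm$, a positive integer, or a claim.

\begin{definition}
For an agent $x$, a round $\tau$ and an item $\psi$, the \emph{claim} $[x,\tau,\psi]^+$ says that $\psi$ is an item of the message of $x$ in round $\tau$. The claim $[x,\tau,\psi]^-$ says that it is not. Each is the negation ($\neg$) of the other, and $x$ is their \emph{subject}. Agent $u$ \emph{observes} such a claim if $x\in\calI_u$, round $\tau$ is over, and the message that $u$ received from $x$ agrees with the claim.
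\end{definition}

A missing message counts as empty. Thus, once round $\tau$ is over, every outgoing neighbor of $x$ observes exactly one of the two claims. A claim with a non-faulty subject is either true or false, and it is true if a non-faulty agent observes it. Our algorithm obeys the following rule:
\begin{equation}\label{eq:rule}
\text{a non-faulty agent sends a claim as an item only if it observes that claim.}
\end{equation}

\begin{definition}
Write $c\to c'$ if $c=[x,\tau,c']^+$ or $\neg c'=[x,\tau,\neg c]^+$ for some $x$ and $\tau$. A \emph{chain} is a sequence of claims $E=(c_1,\dots,c_L)$, $L\geq 1$, with $c_1\to\dots\to c_L$. Its set of subjects is $A(E)$. Suppose that $u$ observes $c_1$. Then, for $u$, the chain is
\begin{itemize}
\item a \emph{support} of $c_L$;
\item a \emph{dispute}, if $u$ also observes $\neg c_L$;
\item a \emph{report}, if $c_L$ has the form $[x,\tau,\alarm]^+$.
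\end{itemize}
Disputes and reports are called \emph{evidence}, and are stored with a label saying which they are.
\end{definition}

Every segment of a chain is a chain, and so is its \emph{reverse} $(\neg c_L,\dots,\neg c_1)$.

\begin{lemma}\label{lem:sound}
Let $E$ be a chain whose first claim is observed by a non-faulty agent. If $A(E)\cap\calF=\emptyset$, then all claims of $E$ are true. Consequently, if some non-faulty agent observes the negation of its last claim, then $A(E)\cap\calF\ne\emptyset$.
\end{lemma}

\begin{proof}
The first claim is true. Let $c\to c'$ be consecutive claims with $c$ true. If $c=[x,\tau,c']^+$, then $x$ sent $c'$ as an item, so $c'$ is true by \eqref{eq:rule}. If $\neg c'=[x,\tau,\neg c]^+$ and $c'$ were false, then $x$ would have sent the false claim $\neg c$ as an item, contrary to \eqref{eq:rule}.
\end{proof}

We use two operations on chains.

\emph{Extension.} When an agent $z$ sends its evidence $E=(c_1,\dots,c_L)$ in round $\tau$, it includes the item $c_1$, and also the item $\neg c_L$ if $E$ is a dispute. The receiver extends $E$ by prepending $[z,\tau,c_1]^+$ and, for a dispute, appending $[z,\tau,\neg c_L]^-$. If $z$ is non-faulty, the result is evidence for the receiver, with subjects $A(E)\cup\{z\}$.

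\emph{Gluing.} Let $(c_i,\dots,c_j)$ be a chain, and suppose $u$ holds a support $D$ of $c_i$ and a support $D'$ of $\neg c_j$. Concatenating $D$, the chain, and the reverse of $D'$, with the shared claims identified, gives a dispute for $u$. If $c_j=[x,\tau,\alarm]^+$, then concatenating just $D$ and the chain gives a report for $u$.

For $w\ge0$, the \emph{weight} of a chain $E$ is $w(A(E))$. The \emph{cost} of a support is the weight of the chain left after deleting its last claim, and is $0$ if nothing is left. The weight of a glued chain is at most the weight of $(c_i,\dots,c_j)$ plus the costs of the supports used.

\subsection{Algorithm {\em Byz-Alarm}}

Cheap supports are found by the following Bellman--Ford procedure.

\begin{algo}[\emph{Relay}$(Q,w)$ at agent $u$, for a set of claims $Q$ and a vector $w\ge0$]
For each $c\in Q$ that $u$ observes, store the support $(c)$. Then run $n$ rounds. In the $k$-th of them, say round $\tau$, do the following.
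\begin{enumerate}
\item Send all stored supports, with their first claims as items.
\item Consider the received chains that have at most $k$ claims and end in a claim of $Q$. If $x$ sent such a chain and sent its first claim $c_1$ as an item, prepend $[x,\tau,c_1]^+$. This gives a support for $u$.
\item For each $c\in Q$, keep one support of $c$ of least cost under $w$ among the stored and the new ones, if there is any.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:relay}
Let $u_1,\dots,u_k$ be a path of non-faulty agents that run the same instance of Relay, with vectors $w^1,\dots,w^k$ and with sets that all contain $c$. If $u_1$ observes $c$, then $u_k$ ends with a support of $c$ whose cost under $w^k$ is at most
\[
\sum_{a=1}^{k-1}\big(w^a_{u_a}+\|w^{a+1}-w^a\|_1\big).
\]
\end{lemma}

\begin{proof}
After $a-1$ rounds, every stored support has at most $a$ claims. Suppose $u_a$ then stores a support of $c$ with cost $w^a(A)$. In the next round $u_{a+1}$ obtains one with cost $w^{a+1}(A\cup\{u_a\})\le w^a(A)+w^a_{u_a}+\|w^{a+1}-w^a\|_1$. Stored costs never increase, so the bound follows by induction.
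\end{proof}

Put
\[
\epsilon=\frac1{8n},\qquad \delta=2^{-13}n^{-7},\qquad M=2^{30}n^{18},\qquad
\Phi(w)=\sum_{x}w_x+\epsilon\|w\|_2^2 .
\]
A non-faulty agent that has not accepted is \emph{active}. An active agent $u$ keeps a list $\calL_u$ of evidence, initially empty. It also keeps the minimizer $w^u$ of $\Phi$ over
\[
W_u\triangleq\{w\ge0:\ w_u=0,\ w(A(E))\ge1\text{ for all }E\in\calL_u\}.
\]
This set is nonempty because each $A(E)$ meets $\calI_u$. One may view $w^u$ as a fractional set of faulty agents that would explain away the evidence of $u$. If $w^*$ minimizes $\Phi$ over a convex set $W$, then first-order optimality gives
\begin{equation}\label{eq:convex}
\Phi(w)\ge\Phi(w^*)+\epsilon\|w-w^*\|_2^2\qquad\text{for all }w\in W.
\end{equation}

\begin{algo}[\emph{Byz-Alarm} at agent $u$]
Accept at once if the input is $1$. Run $M$ phases of $2n+2$ rounds each. An agent that has accepted sends the item $\alarm$ in the first round of each later phase, and nothing else. In a phase that starts with round $\tau$, an active agent $u$ proceeds as follows.
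\begin{enumerate}
\item \emph{Collect.} In round $\tau$, send the evidence in $\calL_u$. Let $\calB_u$ consist of $\calL_u$, the extensions of all chains received, and the one-claim chain $([z,\tau,\alarm]^+)$ for each $z\in\calI_u$ that sent $\alarm$. The pair $(w^u,\calB_u)$, encoded in $B$ bits, is the \emph{bulletin} of $u$. The length $B$ is fixed below.
\item \emph{Publish.} In round $\tau+1$, send as items the positions of the ones in the bulletin. Run \emph{Relay} with the vector $w^u$ and the set of all claims $[y,\tau+1,k]^\pm$ with $y\le n$ and $k\le B$. For each $y\ne u$, form a \emph{copy} of the bulletin of $y$ by setting bit $k$ to $1$ exactly when $u$ holds a support of $[y,\tau+1,k]^+$ of cost at most $1/4$. The agent's copy of its own bulletin is the original.
\item \emph{Route.} Let $Q_u$ be the set of all claims in the chains of these copies, together with their negations. In parallel for all $y$, run instance $y$ of \emph{Relay} with the set $Q_u$ and the vector found in the copy of the bulletin of $y$.
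\item \emph{Update.} Form the following candidates by gluing, whenever the required supports are held:
\begin{enumerate}
\item[(a)] the dispute obtained from the Step~2 supports of $[y,\tau+1,k]^+$ and $[y,\tau+1,k]^-$, for each $y$ and $k$;
\item[(b)] the disputes and reports obtained from each segment of each chain in the copies, using the supports from instance $u$ of Step~3.
\end{enumerate}
If some candidate has weight less than $1-\delta$ under $w^u$, add one such candidate to $\calL_u$ and recompute $w^u$. Accept if $\Phi(w^u)>f+1/4$.
\end{enumerate}
\end{algo}

\paragraph{Complexity:}
An agent discards any received list, support or copy that is malformed or breaks one of the following limits. It takes no part in instance $y$ if it has discarded its copy of the bulletin of $y$.
\begin{enumerate}
\item[(i)] A claim mentions only rounds earlier than the one in which it is sent, and these rounds decrease strictly along its nesting. Its integer items are at most $B$. (A bulletin counts as sent in round $\tau+1$.)
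\item[(ii)] A list sent in phase $p$ has fewer than $p$ chains, each with at most $(2n+2)(p-1)$ claims.
\item[(iii)] A bulletin in phase $p$ has a nonnegative rational vector and at most $np$ chains, each with at most $(2n+2)(p-1)+2$ claims.
\end{enumerate}
By induction, the data of non-faulty agents obey these limits. Indeed, a new claim wraps only a claim about an earlier round, an extension adds at most two claims, and gluing adds at most $2n$.

The algorithm lasts $T=(2n+2)M$ rounds, so a claim takes $O(T\log(nT)+\log B)$ bits. A convex quadratic program with rational data can be solved exactly in time polynomial in its encoding length~\cite{KTK}. Hence $w^u$ has $\poly(n)$ bits and is computed in $\poly(n)$ time. A bulletin therefore needs $\poly(n)(1+\log B)$ bits, and we can fix $B=\poly(n)$ large enough. It follows that the sets of claims, the sets of candidates and the messages of non-faulty agents have polynomial size. A message that exceeds this polynomial bound is treated as empty.

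\subsection{Correctness of Algorithm {\em Byz-Alarm}}

The condition under which the alarm spreads is the following:
\begin{equation}\label{eq:cut}
|\partial R|\ge2f+1\quad\text{for every nonempty set $R$ of non-faulty agents with input $0$.}
\end{equation}
Call a phase \emph{quiet} if no active agent adds to its list. Within a phase, all lists and vectors refer to their values at its start. The key lemma says that in a quiet phase, a strongly connected group of agents with similar vectors has an active incoming neighbor that is not much further advanced.

\begin{lemma}\label{lem:key}
Suppose \eqref{eq:cut} holds, and consider a quiet phase. Let $R$ be a set of active agents such that $G[R]$ is strongly connected and $\|w^u-w^y\|_1\le1/(4n)$ for all $u,y\in R$. Then for every $v\in R$ there is an active agent $z\in\partial R$ with
\begin{equation}\label{eq:key}
\Phi(w^z)+\frac\epsilon2\|w^z-w^v\|_2^2\le\Phi(w^v)+6n\delta .
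\end{equation}
\end{lemma}

\begin{theorem}\label{thm:alarm}
Byz-Alarm takes $O(n^{19})$ rounds, and its message lengths, memory and computation are polynomial in $n$. For every directed graph and every behavior of at most $f$ faulty agents:
\begin{enumerate}
\item[(a)] if all non-faulty agents have input $0$, then none of them accepts;
\item[(b)] if \eqref{eq:cut} holds, then all of them accept.
\end{enumerate}
\end{theorem}

\begin{proof}
The complexity bounds were shown above.

(a) Consider the first phase in which a non-faulty agent $u$ accepts. No non-faulty agent has yet sent $\alarm$, and all claims in $\calL_u$ concern past rounds. By Lemma~\ref{lem:sound}, every dispute and every report in $\calL_u$ has a faulty subject. So the indicator vector $\ones_\calF$ lies in $W_u$, and $\Phi(w^u)\le(1+\epsilon)f<f+1/4$. This is a contradiction.

(b) Suppose that adding $E$ to $\calL_u$ changes $w^u$ from $w$ to $w'$. Then $w'(A(E))-w(A(E))>\delta$, so $\|w'-w\|_2^2>\delta^2/n$. Since $W_u$ only shrinks, \eqref{eq:convex} shows that $\Phi(w^u)$ grows by more than $\epsilon\delta^2/n$. While $u$ is active, $0\le\Phi(w^u)<n$. Hence each agent makes at most $n^2/(\epsilon\delta^2)=2^{29}n^{17}$ additions, and one of the $M$ phases is quiet. It remains to show that a quiet phase has no active agent.

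Suppose otherwise, and let $v_0$ minimize $\Phi(w^u)$ among the active agents. Let
\[
C=\{u\text{ active}:\ \|w^u-w^{v_0}\|_1\le1/(8n)\}.
\]
Every strongly connected component of $G[C]$ satisfies the hypothesis of Lemma~\ref{lem:key}. For $k=1,\dots,n$, given $v_{k-1}\in C$, apply the lemma to $v_{k-1}$ and its component, and call the resulting agent $v_k$. Summing \eqref{eq:key} and using $\Phi(w^{v_k})\ge\Phi(w^{v_0})$ gives
\[
\sum_{a=1}^k\|w^{v_a}-w^{v_{a-1}}\|_2^2\le\frac{12kn\delta}{\epsilon}\le96n^3\delta .
\]
By the Cauchy--Schwarz inequality,
\[
\|w^{v_k}-w^{v_0}\|_1^2\le nk\cdot96n^3\delta\le96n^5\delta<\frac1{64n^2}.
\]
Thus $v_k\in C$, and the construction continues. Each $v_k$ lies outside the component of $v_{k-1}$ and has a link into it. The components of $G[C]$ form an acyclic graph, so $v_0,\dots,v_n$ lie in $n+1$ distinct components. This is impossible.
\end{proof}

We now prove the key lemma.

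\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\tau$ be the first round of the phase.

\medskip\noindent\emph{Part 1: the agents of $R$ copy each other's bulletins correctly.}
Let $y,u\in R$ be distinct, and let $c$ be the true one of the two claims $[y,\tau+1,k]^\pm$. Take a path $y,u_1,\dots,u$ in $G[R]$. Agent $u_1$ observes $c$, and each agent gives itself weight $0$. By Lemma~\ref{lem:relay}, $u$ obtains a support of $c$ of cost at most $1/4$ in Step~2.

We also have $w^u_y\le1/(4n)$, because $w^y_y=0$. If $u$ held a support of $\neg c$ of cost at most $1/4$, then Step~4(a) would give a candidate of weight at most $3/4<1-\delta$. This cannot happen in a quiet phase. So $u$ copies bit $k$ correctly.

\medskip\noindent\emph{Part 2: an auxiliary program.}
The following program is used only in the analysis. Take any chain $(c_1,\dots,c_L)$ in $\bigcup_{y\in R}\calB_y$ and any $i\le j$, and let $A_{ij}$ be the set of subjects of $c_i,\dots,c_j$. Let $P$ be any path in $G[R]$ from an agent that observes $c_i$ to $v$. Let $P'$ be any path in $G[R]$ from an agent that observes $\neg c_j$ to $v$. If $c_j$ has the form $[x,\tau',\alarm]^+$, we also allow $P'=\emptyset$. Each such choice defines a \emph{constraint}
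\begin{equation}\label{eq:constraint}
\Lambda(w)\triangleq w(P)+w(A_{ij})+w(P')\ge1 .
\end{equation}
There are finitely many constraints. Let $W^\circ$ be the set of $w\ge0$ with $w_v=0$ that satisfy all of them. Since $\calL_v\subseteq\calB_v$, and the one-agent path $(v)$ is allowed, we have $W^\circ\subseteq W_v$.

By Part~1, all agents of $R$ run instance $v$ of Step~3 with the vector $w^v$, and their sets contain $c_i$ and $\neg c_j$. By Lemma~\ref{lem:relay}, $v$ obtains a support of $c_i$ of cost at most $w^v(P)$. If $P'\ne\emptyset$, it also obtains a support of $\neg c_j$ of cost at most $w^v(P')$. So Step~4(b) gives $v$ a candidate of weight at most $\Lambda(w^v)$. The phase is quiet, so $\Lambda(w^v)\ge1-\delta$. Therefore $w^v/(1-\delta)\in W^\circ$.

Let $w^\circ$ minimize $\Phi$ over $W^\circ$. Since $\Phi(w^v)\le f+1/4<n$,
\begin{equation}\label{eq:near}
\Phi(w^\circ)\le(1-\delta)^{-2}\Phi(w^v)\le\Phi(w^v)+3n\delta<f+\tfrac12 .
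\end{equation}
Truncating coordinates at $1$ preserves every constraint, so all coordinates of $w^\circ$ are at most $1$.

\medskip\noindent\emph{Part 3: a non-faulty boundary agent has weight zero.}
A \emph{free path} is a path $P$ in $G[R]$ that ends at $v$ and has $w^\circ(P)=0$. Let $Z$ be the set of agents at which a free path starts. Then $v\in Z\subseteq R$. Put
\[
H=\partial Z\setminus\calF,\qquad J=\calF\setminus\partial Z .
\]
Active agents have input $0$, so \eqref{eq:cut} applies to $Z$ and gives
\begin{equation}\label{eq:count}
|H|-|J|=|\partial Z|-|\calF|\ge f+1 .
\end{equation}
We claim that $w^\circ_z=0$ for some $z\in H$. Suppose instead that $w^\circ>0$ on $H$. We first show that
\begin{equation}\label{eq:tight}
\Lambda(\ones_H)-\Lambda(\ones_J)\le1\quad\text{for every constraint with }\Lambda(w^\circ)=1 .
\end{equation}

Fix such a constraint, written as in \eqref{eq:constraint}. The path $P$ contains at most one agent of $H$. Otherwise, follow $P$ to its first agent of $H$, take a link from there into $Z$, and continue along a free path. This walk contains a path with the same ends as $P$ and strictly smaller weight, which gives a constraint violated by $w^\circ$. The same holds for $P'$.

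Let $k_1<\dots<k_s$, with $s\ge0$, be the positions in $\{i,\dots,j\}$ whose subjects lie in $\partial Z$. For each $1\le a\le s$, fix an outgoing neighbor in $Z$ of the subject of $c_{k_a}$. It observes either $c_{k_a}$ or $\neg c_{k_a}$, and we call the index $a$ \emph{confirmed} or \emph{denied} accordingly. Set $k_0=i$ and $k_{s+1}=j$, and declare the index $0$ confirmed and the index $s+1$ denied. Choose $a\in\{0,\dots,s\}$ such that $a$ is confirmed and $a+1$ is denied.

Form a new constraint from the segment $c_{k_a},\dots,c_{k_{a+1}}$. Its left path is $P$ if $a=0$, and otherwise a free path from the agent that observes $c_{k_a}$. Its right path is $P'$ if $a=s$, and otherwise a free path from the agent that observes $\neg c_{k_{a+1}}$. At $w^\circ$, each of its three terms is at most the corresponding term of $\Lambda$. Their sum is at least $1=\Lambda(w^\circ)$, so all three terms are unchanged. Since $w^\circ>0$ on $H$, it follows that
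\begin{itemize}
\item $P\cap H=\emptyset$ if $a>0$, and $P'\cap H=\emptyset$ if $a<s$;
\item every agent of $A_{ij}\cap H$ is a subject of the new segment.
\end{itemize}
The only subjects of the new segment that lie in $\partial Z$ are the subject of $c_{k_a}$, if $a>0$, and the subject of $c_{k_{a+1}}$, if $a<s$. Hence the left end contributes at most one to $\Lambda(\ones_H)$: through $P$ if $a=0$, and through the subject of $c_{k_a}$ if $a>0$. The same is true of the right end, and there are no other contributions. So $\Lambda(\ones_H)\le2$.

Suppose that $\Lambda(\ones_H)=2$, so that both ends contribute. Then every subject of the new segment that lies in $\partial Z$ belongs to $H$, and is therefore non-faulty. Also $a<s$ or $P'\neq\emptyset$, so non-faulty agents observe $c_{k_a}$ and $\neg c_{k_{a+1}}$. By Lemma~\ref{lem:sound}, the new segment has a faulty subject. This subject is not in $\partial Z$, so it lies in $J\cap A_{ij}$. Thus $\Lambda(\ones_J)\ge1$, and \eqref{eq:tight} follows.

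Now let $d=w^\circ-\ones_H+\ones_J$. By \eqref{eq:tight}, $\Lambda(d)\ge0$ for every constraint that is tight at $w^\circ$. Moreover, $d_v=0$, and $d_x\ge0$ whenever $w^\circ_x=0$. Hence $w^\circ+\xi d\in W^\circ$ for all small $\xi>0$. On the other hand, \eqref{eq:near}, \eqref{eq:count} and $\|w^\circ\|_2^2\le\|w^\circ\|_1$ give
\begin{align*}
\nabla\Phi(w^\circ)\cdot d
&=\|w^\circ\|_1-|H|+|J|+2\epsilon\big(\|w^\circ\|_2^2-w^\circ(H)+w^\circ(J)\big)\\
&\le(1+4\epsilon)\|w^\circ\|_1-(f+1)
\le\Big(1+\frac1{2n}\Big)\Big(f+\frac12\Big)-(f+1)<0 .
\end{align*}
This contradicts the optimality of $w^\circ$ and proves the claim.

\medskip\noindent\emph{Part 4: this agent satisfies \eqref{eq:key}.}
Let $z\in H$ have $w^\circ_z=0$. Let $y\in Z$ be an outgoing neighbor of $z$, and let $P$ be a free path from $y$. If $z$ were in $R$, then it would be in $Z$. So $z\in\partial R$.

If $z$ had accepted, then $\calB_y$ would contain the chain $([z,\tau,\alarm]^+)$, whose claim $y$ observes. This would give $w^\circ(P)+w^\circ_z\ge1$, which is false. So $z$ is active.

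For each $E\in\calL_z$, the extension of $E$ belongs to $\calB_y$ and is evidence for $y$. Apply \eqref{eq:constraint} to this whole chain, with the path $P$, and with $P'=P$ for a dispute or $P'=\emptyset$ for a report. We get $w^\circ(A(E))=w^\circ(A(E)\cup\{z\})\ge1$. Thus $w^\circ\in W_z$.

Since $w^\circ$ lies in both $W_v$ and $W_z$, \eqref{eq:convex} and \eqref{eq:near} give
\[
\epsilon\|w^\circ-w^v\|_2^2\le3n\delta,\qquad
\epsilon\|w^\circ-w^z\|_2^2\le\Phi(w^v)+3n\delta-\Phi(w^z).
\]
Adding these and using $\frac12\|w^z-w^v\|_2^2\le\|w^\circ-w^v\|_2^2+\|w^\circ-w^z\|_2^2$ yields \eqref{eq:key}.
\end{proof}

\section{Alarm-Based Learning (ABL)}\label{sec:learn}

Pad all messages of \emph{Byz-Alarm} to a common length and send them one bit per iteration. One execution then takes $K=K(n)$ iterations, where $K$ is a fixed increasing polynomial. Theorem~\ref{thm:alarm} still applies, because it allows arbitrary messages from faulty agents.

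Agent $i$ measures how strongly its first $r$ signals speak against $\theta$ by
\[
g^i_r(\theta)\triangleq\max_{\theta'\in\Theta}\log\frac{\ell_i(s^i_{1,r}|\theta')}{\ell_i(s^i_{1,r}|\theta)} .
\]

\begin{algo}[ABL at agent $i$]
Start with the uniform belief, and update the $m$ cumulative log-likelihoods in every iteration. For $r=1,2,4,\dots$, \emph{epoch $r$} consists of iterations $r+1,\dots,2r$. Skip the epoch if $mK(1+\log_2r)>r$. Otherwise, do the following.
\begin{enumerate}
\item For each $\theta\in\Theta$ and each level $\lambda\in\{1,2,4,\dots,r\}$ in turn, run \emph{Byz-Alarm} with input $1$ if $g^i_r(\theta)\ge\lambda$, and input $0$ otherwise.
\item Let $Y^i(\theta)$ be the largest level at which $i$ accepted for $\theta$, or $0$ if there is none.
\item At the end of the epoch, set the belief to the uniform distribution on the minimizers of $Y^i$.
\end{enumerate}
The belief does not change at any other time.
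\end{algo}

Apart from keeping time, an agent performs $O(m)$ arithmetic operations and $\poly(n)$ bit operations per iteration. It stores $O(m)$ numbers and $\poly(n)$ further bits.

\subsection{Identifiability}

Call agent $j$ \emph{uninformed} about a pair $\theta\ne\theta'$ if $\ell_j(\cdot|\theta)=\ell_j(\cdot|\theta')$, and \emph{informed} otherwise.

\begin{assumption}\label{ass}
For every pair $\theta\ne\theta'$, every nonempty set $R$ of agents uninformed about that pair satisfies $|\partial R|\ge2f+1$.
\end{assumption}

By Menger's theorem, this says that each uninformed agent is reached from informed agents by $2f+1$ paths that share only their last vertex. It can therefore be checked in polynomial time. To quantify it, define
\[
h_j(\theta,\theta')\triangleq1-\sum_{s\in\calS_j}\sqrt{\ell_j(s|\theta)\ell_j(s|\theta')},\qquad
h\triangleq\min_{\theta\ne\theta'}\ \min_{R\ne\emptyset,\ |\partial R|\le2f}\ \max_{j\in R}\,h_j(\theta,\theta').
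\]
The set $R=\calV$ is always admissible. We have $0\le h<1$, and Assumption~\ref{ass} holds exactly when $h>0$.

\begin{remark}\label{rem:compare}
Each of the conditions in~\cite{SV,VSV,MRS} implies Assumption~\ref{ass}. For~\cite{MRS} this is immediate. For~\cite{SV,VSV}, suppose that $R$ is uninformed and $|\partial R|\le2f$. Declare up to $f$ agents of $\partial R$ faulty, so that at most $f$ remain, and delete the links from the remaining ones into $R$. The resulting reduced graph has a source component inside $R$, and that component cannot identify the state.

The gap can be large. Take $k$ agents informed about all pairs and a bidirected clique of $k$ agents informed about none. Join the first group to the second by a directed perfect matching. Every nonempty subset $R$ of the clique has $|\partial R|=|R|+(k-|R|)=k$. So Assumption~\ref{ass} holds for all $f<k/2=n/4$. The conditions of~\cite{SV,VSV,MRS} fail already for $f=1$, because each clique agent has just one incoming link from outside the clique.
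\end{remark}

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. There is $t_0=O(mK\log(mK))$, depending only on $n$ and $m$, such that under ABL, for every $\theta^*$ and every behavior of at most $f$ faulty agents,
\[
\Prob\big(\mu^i_t(\theta^*)\ne1\text{ for some }i\in\calN\big)\le2nm\,e^{-ht/8}\qquad\text{for all }t\ge t_0 .
\]
In particular, almost surely $\mu^i_t(\theta^*)=1$ for all $i\in\calN$ and all large $t$.
\end{theorem}

\begin{proof}
After iteration $t\geq 2$, the last completed epoch $r$ satisfies $r>t/4$. We can therefore choose $t_0=O(mK\log(mK))$ so that this epoch is not skipped when $t\ge t_0$. It suffices to bound its probability of error by $2nm\,e^{-rh/2}$. This is trivial if $rh<1$. Otherwise, there is a level $\lambda$ with $rh/2<\lambda\le rh$.

Under $\theta^*$, each ratio $\ell_j(s^j_{1,r}|\theta')/\ell_j(s^j_{1,r}|\theta^*)$ has mean $1$. By Markov's inequality and a union bound over $\theta'$,
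\begin{equation}\label{eq:false}
\Prob\big(g^j_r(\theta^*)\ge\lambda\big)\le me^{-\lambda}\le me^{-rh/2}\qquad\text{for every }j\in\calV .
\end{equation}
Next, let $\theta\ne\theta^*$ and $h_j(\theta,\theta^*)\ge h$. Put $X=\log\big(\ell_j(s^j_{1,r}|\theta^*)/\ell_j(s^j_{1,r}|\theta)\big)$. Since $g^j_r(\theta)\ge X$,
\begin{equation}\label{eq:miss}
\Prob\big(g^j_r(\theta)<\lambda\big)\le e^{\lambda/2}\,\mathbb E\big[e^{-X/2}\big]
=e^{\lambda/2}\big(1-h_j(\theta,\theta^*)\big)^r\le e^{-rh/2}.
\end{equation}
With probability at least $1-2nm\,e^{-rh/2}$, none of the events in \eqref{eq:false} and \eqref{eq:miss} occurs. Assume that this is the case.

For $\theta^*$, all non-faulty inputs are $0$ at level $\lambda$ and above. By Theorem~\ref{thm:alarm}(a), $Y^i(\theta^*)<\lambda$ for all $i\in\calN$.

For $\theta\ne\theta^*$, every non-faulty agent $j$ with input $0$ at level $\lambda$ has $h_j(\theta,\theta^*)<h$. By the definition of $h$, every nonempty set $R$ of such agents has $|\partial R|\ge2f+1$. By Theorem~\ref{thm:alarm}(b), $Y^i(\theta)\ge\lambda$ for all $i\in\calN$.

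Hence $\theta^*$ is the unique minimizer of every $Y^i$, $i\in\calN$, which proves the bound. The last statement follows from the Borel--Cantelli lemma.
\end{proof}

\section{Modified ABL and Minimal Network Identifiability}\label{sec:minimal}

The rules of~\cite{SV} do not use the value of $n$. We can also do without it if memory is allowed to grow with time. In epoch $r$ of \emph{modified ABL}, let $\nu$ be the largest positive integer with $mK(\nu)(1+\log_2r)\le r$. Skip the epoch if there is no such integer or if $\nu\le f$. Otherwise, run the epoch with $\nu$ in place of $n$. Agents whose index exceeds $\nu$ skip the epoch and are ignored by the others.

\begin{proposition}\label{prop:unknown}
Theorem~\ref{thm:main} holds for modified ABL, with the same $t_0$.
\end{proposition}

\begin{proof}
In every epoch that ABL does not skip, we have $\nu\ge n$. Section~\ref{sec:alarm} uses its parameter $n$ only as an upper bound on the indices, on the number of agents and on $f+1$. In Lemma~\ref{lem:sound} and Theorem~\ref{thm:alarm}(a), regard an unused index as a non-faulty agent that sends nothing. The proof of Theorem~\ref{thm:alarm}(b) applies \eqref{eq:cut} only to sets of existing agents. So Theorem~\ref{thm:alarm} holds with parameter $\nu$, and the proof of Theorem~\ref{thm:main} is unchanged.
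\end{proof}

The converse applies to all rules. They may be randomized, may know $G$ and all likelihoods, and may use unlimited communication and computation.

\begin{theorem}\label{thm:converse}
For every rule there are an agent $i$ and two scenarios, each specifying a true state, a set of at most $f$ faulty agents not containing $i$, and their behavior, with the following property. For every $t$, in at least one of the two scenarios,
\[
\Prob\big(\mu^i_t(\theta^*)\le1/2\big)\ge\tfrac14(1-h)^{2nt}.
\]
Consequently, some rule learns if and only if Assumption~\ref{ass} holds, and in that case ABL learns.
\end{theorem}

\begin{proof}
Let $\theta,\theta'$ and $R$ attain the minimum that defines $h$, and fix $i\in R$. Partition $\partial R$ into sets $F$ and $F'$ of size at most $f$.

Consider a system with one copy of $R$ and two copies $O$ and $O'$ of $\calV\setminus R$, in which all agents follow the rule. Signals in $O$ are drawn under $\theta$, and signals in $O'$ under $\theta'$. Each of $O$ and $O'$ receives messages from itself and from $R$, along the links of $G$. Agents of $R$ receive messages from $R$, from the copy of $F'$ in $O$, and from the copy of $F$ in $O'$.

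If the signals in $R$ are drawn under $\theta$, then $R\cup O$ is an execution on $G$ with true state $\theta$ and faulty set $F$. In this execution the agents of $F$ simulate $O'$, and on their links into $R$ they send what their simulated counterparts send. Symmetrically, if the signals in $R$ are drawn under $\theta'$, then $R\cup O'$ is an execution with true state $\theta'$ and faulty set $F'$.

In both scenarios, $\mu^i_t$ is the same randomized function of the first $t$ signals of the agents in $R$. Let $p$ and $p'$ be the two distributions of these signals. The events $\mu^i_t(\theta)>1/2$ and $\mu^i_t(\theta')>1/2$ are disjoint, so the two error probabilities sum to at least
\[
\sum\min(p,p')\ge\frac12\Big(\sum\sqrt{pp'}\Big)^2
=\frac12\prod_{j\in R}\big(1-h_j(\theta,\theta')\big)^{2t}\ge\frac12(1-h)^{2nt}.
\]
The first inequality follows from Cauchy--Schwarz and $\sum\max(p,p')\le2$. This proves the bound.

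If Assumption~\ref{ass} fails, then $h=0$. In one of the two scenarios the error probability is then at least $1/4$ for infinitely many $t$, so the rule does not learn. If the assumption holds, Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
ABL reaches error probability $\rho$ within $\max\{t_0,\lceil(8/h)\log(2nm/\rho)\rceil\}$ iterations. For $0<h\le1/2$ we have $1-h\ge e^{-2h}$, so every rule needs at least $\log(1/(4\rho))/(4nh)$ iterations. Thus, for $h\le 1/2$ and $\rho\le1/8$, the learning time of ABL is within a factor polynomial in $n$ and $m$ of the best possible on the given network.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Whenever all non-faulty agents of a directed network can learn the true state despite $f$ Byzantine agents, they can do so with one-bit messages, polynomial computation and a polynomial start-up time, without knowing the topology. They do not need to be able to reach consensus.

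We did not optimize the polynomials. Their degrees are large, and the rules of~\cite{SV,MRS} that trim scalar values remain much cheaper on the networks where they apply. Our upper and lower bounds on the error exponent differ by a factor $O(n)$ when $h\le1/2$. ABL also relies on the indices of incoming neighbors, on synchrony, on a static network, and on a bound on the total number of faults. Whether polynomial-time learning is possible under minimal conditions without these assumptions remains open.

\begin{thebibliography}{99}

\bibitem{BH} Z.~Beerliov\'a-Trub\'iniov\'a and M.~Hirt. Efficient multi-party computation with dispute control. In \emph{Theory of Cryptography Conference}, 2006.

\bibitem{BFT} S.~Bonomi, G.~Farina, and S.~Tixeuil. Multi-hop Byzantine reliable broadcast with honest dealer made practical. arXiv:1903.08988, 2019.

\bibitem{Dolev} D.~Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3(1):14--30, 1982.

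\bibitem{FLM} M.~J. Fischer, N.~A. Lynch, and M.~Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1):26--39, 1986.

\bibitem{GVY} N.~Garg, V.~V. Vazirani, and M.~Yannakakis. Multiway cuts in node weighted graphs. \emph{Journal of Algorithms}, 50(1):49--61, 2004.

\bibitem{HPZ} S.-E. Huang, S.~Pettie, and L.~Zhu. Byzantine agreement in polynomial time with near-optimal resilience. arXiv:2202.13452, 2022.

\bibitem{JMST} A.~Jadbabaie, P.~Molavi, A.~Sandroni, and A.~Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76(1):210--225, 2012.

\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics}, 20(5):223--228, 1980.

\bibitem{LV} G.~Liang and N.~H. Vaidya. Byzantine broadcast in point-to-point networks using local linear coding. arXiv:1106.1845, 2011.

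\bibitem{MC} A.~Mallick and I.~Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.

\bibitem{MRS} A.~Mitra, J.~A. Richards, and S.~Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine resilience. \emph{IEEE Transactions on Automatic Control}, 66(9):4084--4100, 2021.

\bibitem{NB} G.~Notarstefano and F.~Bullo. Distributed abstract optimization via constraints consensus: theory and applications. \emph{IEEE Transactions on Automatic Control}, 56(10):2247--2261, 2011.

\bibitem{SV} L.~Su and N.~H. Vaidya. Defending non-Bayesian learning against adversarial attacks. arXiv:1606.08883, 2016.

\bibitem{VSV} P.~Vyavahare, L.~Su, and N.~H. Vaidya. Distributed learning with adversarial agents under relaxed network condition. arXiv:1901.01943, 2019.

\end{thebibliography}

\end{document}
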